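# A SHORT ANALYSIS OF THE SPECTRAL METHOD FOR LOGCONCAVE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Salmasian, and Vempala showed that an iterative spectral algorithm classifies samples from a mixture of logconcave distributions with separated means. We give a short proof of their theorem for the same algorithm. The proof compares the algorithm with an ideal run that knows the true labels. It needs no division into large and small components, no two-sided covariance estimate, and no uniform convergence theorem. It also accounts for the reuse of samples across iterations and works under a weaker separation assumption.

**Key words.** mixture models, logconcave distributions, spectral projection, coupling

**AMS subject classifications.** 62H30, 68Q32, 68T05

## 1. Introduction

Let $F=\sum_{i=1}^k w_iF_i$ be a mixture of unknown logconcave densities on $\mathbb R^n$, with every weight at least $\varepsilon$. A sample from $F$ is obtained by choosing a *label* $i$ with probability $w_i$ and then drawing a point from $F_i$. Given $N$ independent samples with their labels hidden, we wish to group them by label, with failure probability at most $\delta$.

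This requires the components to be separated. Write $\mu_i$ for the mean of $F_i$ and $\sigma_i$ for its largest standard deviation in any direction. The mixture has *separation* $\alpha$ if

$$|\mu_i-\mu_j|\ge\alpha(\sigma_i+\sigma_j)\qquad\text{for all } i\ne j .$$

The main theorem of Kannan, Salmasian, and Vempala [8, Theorem 3] states that separation $2^{11}k^{3/2}\varepsilon^{-2}\log^2(Nk/\delta)$ suffices for an algorithm that repeatedly projects onto the top $k$ singular vectors and removes one component. The purpose of this paper is to prove that theorem simply.

### 1.1. Earlier theoretical work

The first guarantees concerned Gaussians and needed a separation growing as a power of $n$: about $n^{1/2}$ for Dasgupta [4] and $n^{1/4}$ for Arora and Kannan [3]. For spherical Gaussians, Vempala and Wang [13] reduced this to about $k^{1/4}$ by spectral projection.

The proof in [8] starts from an inequality saying that spectral projection moves the component means little on average. It then defines a class of "large" components, shows that these remain separated, and shows that the algorithm selects one of them. Variances are transferred between two samples and the underlying distribution by a covariance estimate based on Rudelson's theorem [12]. We know of no other proof for this algorithm.

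The closest related work is that of Achlioptas and McSherry [1]. They follow projection by single-linkage clustering and obtain a better dependence on the weights than [8] or the present paper. Their geometric argument is short, but it concerns a different algorithm. It is also phrased in terms of empirical means and covariances, so applying it to a logconcave mixture takes a covariance estimation theorem in addition. Later algorithms handle wider classes of distributions. Kumar and Kannan [9] measure separation against $\max_i\sigma_i$, while Diakonikolas et al. [5] keep the scale $\sigma_i+\sigma_j$ and classify most of the points, using list decoding and convex programming.

### 1.2. New results

We prove the theorem of [8] with separation

$$2^{12}\,k\,\varepsilon^{-3/2}\log^2(Nk/\delta),$$

which is smaller than the original by a factor $\frac12\sqrt{k/\varepsilon}\ge k/2$. The unspecified constant in the sample size becomes $8$. The precise statement is Theorem 2.

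The algorithm scores each point by the spread of its nearest neighbors and removes a ball around the point of highest score. We introduce an *ideal score*, computed from neighbors with the same label only. It has two uses.

First, it shortens the geometry. If either score of a point reaches a certain threshold, one application of the triangle inequality shows that the ball around that point is exactly its component. The two scores then agree, so they have the same maximizers. The argument involves only true variances. It needs just a one-sided covariance bound with a logarithmic loss, which we prove in a paragraph.

Second, it gives independence. The argument in [8] is written for the first iteration and extended to the others by induction. That step needs care, since the surviving samples have influenced which components were removed. Ideal scores can be computed one component at a time, so we can leave any given component unexamined until its turn comes.

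**Table 1.** *Comparison of the proofs.*

| Task | In [8] | Here |
|---|---|---|
| Movement of the means | Theorem 1, then a transfer to a second sample (Lemma 9) | the same inequality, with no transfer |
| Sample covariance | two-sided estimate, quoted (Lemma 5) | crude upper bound, proved |
| Spread of neighbors | uniform convergence over intervals (Lemma 12) | a union bound |
| Correctness of an iteration | large components, Lemmas 10 and 11, and a selection argument | Lemma 4 |
| Reuse of samples | not treated separately | a coupling |

Several ingredients are borrowed. Lemma 1 and its proof are essentially Theorem 1 of [8], and the use of a density bound to control the spread from below also comes from there. Focusing on the component of largest variance is an idea found in [1]. The covariance bound uses the method of Ahlswede and Winter [2], a known route to Rudelson-type estimates (see [11]). The coupling is in the spirit of leave-one-out arguments such as [14]. Apart from the best-fit property of singular vectors, the only results used without proof are the standard facts in section 4.1.

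### 1.3. Notation

We take $0<\delta<1$ and $k\ge2$, since for $k=1$ there is nothing to classify. Thus $\varepsilon\le1/k\le1/2$. Logarithms are natural. Set

$$\ell=\log\frac{nk}{\delta},\quad L=\log\frac{Nk}{\delta},\quad N_0=\left\lceil\frac{100\,n\,\ell^5}{\varepsilon^2}\right\rceil,\quad h=\left\lceil\frac{\varepsilon N}{2}\right\rceil,\quad \rho=2\sqrt k\,L .$$

For sets of samples $S$ and $T$, we write $S_i$ and $T_i$ for their parts with label $i$, and $\nu_i$ for the mean of $S_i$.

Given a subspace $W$, let $P$ be the orthogonal projection onto it. Let $s_i$ be the largest standard deviation of $F_i$ along a direction in $W$, so that $0<s_i\le\sigma_i$. The *spread* of a finite set $U$ with mean $\bar u$ is

$$\operatorname{sd}_W(U)=\max_{v\in W,\ |v|=1}\Big(\frac1{|U|}\sum_{x\in U}\big(v\cdot(x-\bar u)\big)^2\Big)^{1/2}.$$

If the projection of $U$ lies in a ball of radius $r$, then $\operatorname{sd}_W(U)\le r$.

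## 2. The SVD subspace

The *SVD subspace* of $S$ is the span $W$ of the top $\min(k,n)$ right singular vectors of the matrix whose rows are the points of $S$. It maximizes $\sum_{x\in S}|Px|^2$ among subspaces of dimension at most $k$.

**LEMMA 1.** *Let $W$ be the SVD subspace of $S$. Summing over the labels that occur in $S$,*

$$\sum_i|S_i|\,|\nu_i-P\nu_i|^2\le\sum_i\sum_{x\in S_i}|P(x-\mu_i)|^2 .$$

*Proof.* Let $Q$ be the orthogonal projection onto the span of the $\nu_i$. By convexity and then the maximality of $W$,

$$\sum_i|S_i||\nu_i|^2\le\sum_{x\in S}|Qx|^2\le\sum_{x\in S}|Px|^2=\sum_i|S_i||P\nu_i|^2+\sum_i\sum_{x\in S_i}|P(x-\nu_i)|^2 .$$

Now use $|\nu_i|^2-|P\nu_i|^2=|\nu_i-P\nu_i|^2$, and note that replacing the sample mean $\nu_i$ by $\mu_i$ can only increase the last sum. ∎

## 3. The iterative spectral algorithm

We restate the algorithm of [8].

> **ALGORITHM.** While samples remain:
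>
> 1. Choose a uniformly random set $S$ of $N_0$ remaining samples, and compute its SVD subspace $W$.
> 2. Discard $S$. Let $T$ be the set of samples that now remain.
> 3. For each $p\in T$, let $T(p)$ consist of the $h$ points $q\in T$ with the smallest $|P(q-p)|$. The *score* of $p$ is $\sigma(p)=\operatorname{sd}_W(T(p))$.
> 4. Let $p_0$ have the highest score. Output the following set as one class, and delete it:
> $$T_0=\{q\in T:\ |P(q-p_0)|\le128\rho\,\sigma(p_0)/\varepsilon\}.$$

Ties between samples go to the smaller index. Since $128\rho=2^8\sqrt kL$, the radius in step 4 is the one in [8]. That paper leaves the choice of $S$ open, and we take it to be random. We omit the estimation of each class's mean and covariance, which does not affect the classification.

**THEOREM 2.** *Let $F$ be a mixture of $k$ logconcave densities with weights at least $\varepsilon$ and separation*

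$$\alpha=\frac{2^{12}kL^2}{\varepsilon^{3/2}}=\frac{2^{10}\rho^2}{\varepsilon^{3/2}} .$$

*Given $N\ge8kN_0/\varepsilon$ independent samples from $F$, with probability at least $1-\delta$ the algorithm stops after $k$ iterations and correctly classifies all $N-kN_0$ samples that it has not discarded.*

*Remark.* Since $k/\varepsilon\ge4$, we have $\alpha\le2^{11}k^{3/2}L^2/\varepsilon^2$. Hence Theorem 2 implies Theorem 3 of [8], with $C=8$.

## 4. Analysis

### 4.1. Preliminaries

We use three basic properties of logconcave distributions, for which see Lovász and Vempala [10, section 5], and two classical inequalities.

**(F1)** Affine images of logconcave random vectors are logconcave, and so are sums of independent ones.

**(F2)** If $Y$ is a logconcave random vector with mean zero and $t>1$, then $\Pr\big(|Y|>t\,(\mathsf E|Y|^2)^{1/2}\big)\le e^{1-t}$.

**(F3)** A logconcave density on the line with variance $s^2$ is at most $1/s$.

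**(F4)** (Hoeffding [7].) Consider $m$ draws, either i.i.d. or uniform without replacement, each a success with probability at least $\theta$. For $\gamma>0$, the fraction of successes is less than $\theta-\gamma$ with probability at most $e^{-2\gamma^2m}$.

**(F5)** (Golden–Thompson; see [6].) For real symmetric matrices $H$ and $X$, we have $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$.

Next we record what is needed from the sample sizes. Put $\eta=\delta/(5k^2)$. Then

$$\varepsilon^2N_0\ge20n\ell,\qquad 1\le L\le\varepsilon N/40,\qquad 3Ne^{-2L}\le\eta,\qquad ne^{-5\ell}\le\eta. \tag{1}$$

The first bound holds because $\ell^4\ge(\log2)^4>1/5$. It gives $\varepsilon N\ge16N_0\ge320\ell/\varepsilon^2$, so $\varepsilon N\ge1280\ell>800$ and $N\le(\varepsilon N)^2$. Hence $1\le L\le2\log(\varepsilon N)+\ell\le\varepsilon N/40$. The last two bounds follow from $e^{-2L}\le\delta/(Nk)^2$ and $ne^{-5\ell}\le\delta/k^5$.

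### 4.2. Sample properties

The next lemma concerns a single component. It is the only place where logconcavity is used.

**LEMMA 3.** *Let $S_i$ and $T_i$ be independent sets of i.i.d. samples from $F_i$, of fixed sizes with $|S_i|\ge\varepsilon N_0/4$ and $|S_i|+|T_i|\le N$. Let $W$ be a nonzero subspace of dimension at most $k$ that is a function of $S_i$. With probability at least $1-3\eta$:*

(a) $|\nu_i-\mu_i|\le\rho\sigma_i$;

(b) $|P(x-\mu_i)|\le\rho s_i$ *for every* $x\in T_i$;

(c) $\sum_{x\in S_i}|P(x-\mu_i)|^2\le|S_i|\,\rho^2s_i^2$;

(d) $\operatorname{sd}_W(U)\ge\varepsilon s_i/64$ *for every $U\subseteq T_i$ of size $h$.*

*Proof.* Let $a=|S_i|$. By (1), $a\ge10n\ell\ge n$. Let $A$ be the covariance matrix of $F_i$, and put $y_x=A^{-1/2}(x-\mu_i)$.

*Parts* (a) *and* (b). We apply (F2) with $t=2L$ to the following vectors, which are logconcave by (F1):

- $\nu_i-\mu_i$, whose mean squared length is $\operatorname{tr}(A)/a\le\sigma_i^2$;
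- $P(x-\mu_i)$ for $x\in T_i$, conditionally on $S_i$, whose mean squared length is $\operatorname{tr}(PAP)\le ks_i^2$;
- $y_x$ for $x\in S_i$, whose mean squared length is $n$.

Except with probability $(N+1)e^{1-2L}\le\eta$, we obtain (a), (b), and $|y_x|^2\le B:=4L^2n$ for all $x\in S_i$.

*Part* (c). For $x\in S_i$, let $X_x=y_xy_x^{\mathsf T}/B$ if $|y_x|^2\le B$, and let $X_x=0$ otherwise. Then $0\preceq X_x\preceq I$ and $\mathsf EX_x\preceq I/B$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathsf Ee^{X_x}\preceq e^{2/B}I$. By (F5), $\mathsf E\operatorname{tr}e^{H+X_x}\le e^{2/B}\operatorname{tr}e^H$ for every fixed symmetric $H$. Applying this to one summand at a time gives

$$\mathsf E\operatorname{tr}\exp\Big(\sum_{x\in S_i}X_x\Big)\le ne^{2a/B}\le ne^{a/(2n)} .$$

By Markov's inequality, $\sum_xX_x\preceq(a/n)I$ except with probability $ne^{-a/(2n)}\le ne^{-5\ell}\le\eta$. When also $|y_x|^2\le B$ for all $x\in S_i$, this says

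$$\sum_{x\in S_i}(x-\mu_i)(x-\mu_i)^{\mathsf T}\preceq4L^2a\,A .$$

Multiplying on both sides by $P$ and taking traces gives (c).

*Part* (d). Condition on $S_i$, and choose a unit vector $v\in W$ along which $F_i$ has variance $s_i^2$. The values $v\cdot x$ for $x\in T_i$ are independent, with density at most $1/s_i$ by (F3). Let $m=\lceil\varepsilon N/4\rceil\ge10L$.

If $U$ violates (d), Chebyshev's inequality puts at least $3h/4\ge m+1$ of its values in an interval of length $\varepsilon s_i/16$. So for some $x\in T_i$, the values of $m$ other points lie in $[v\cdot x,\ v\cdot x+\varepsilon s_i/16]$. By a union bound and $\binom Nm\le(eN/m)^m$, this has probability at most

$$N\binom Nm\Big(\frac\varepsilon{16}\Big)^m\le N\Big(\frac e4\Big)^m\le Ne^{-2L}\le\eta .\qquad∎$$

### 4.3. Proof of Theorem 2

Consider one iteration, with its sets $S,T$ and subspace $W$. Component $i$ is *present* if it has samples in $S\cup T$. It is *typical* if $|S_i|\ge\varepsilon N_0/4$, $|T_i|\ge h$, and (a)–(d) hold.

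For $p\in T_i$, define the *ideal score* $\sigma^*(p)$ as in step 3, but with the $h$ neighbors chosen from $T_i$ alone. The following lemma is deterministic.

**LEMMA 4.** *Suppose that every present component is typical. Then $\sigma$ and $\sigma^*$ have the same maximizers in $T$, and $T_0$ is the set $T_i$ containing $p_0$.*

*Proof.* Let $s$ be the largest $s_j$ among the present components. Lemma 1 and (c) give $|S_j|\,|\nu_j-P\nu_j|^2\le N_0\rho^2s^2$, so $|\nu_j-P\nu_j|\le2\rho s/\sqrt\varepsilon$. Together with (a) and (b), this shows that every $q\in T_j$ satisfies

$$|Pq-\mu_j|\le|P(q-\mu_j)|+|(I-P)(\mu_j-\nu_j)|+|(I-P)\nu_j|\le2\rho\sigma_j+\frac{2\rho s}{\sqrt\varepsilon}. \tag{2}$$

Take any $p\in T_i$ for which $u=\max\{\sigma(p),\sigma^*(p)\}$ is at least $\varepsilon s/64$. By (b), all of $T_i$ projects to within $2\rho s_i$ of $Pp$. Since $|T_i|\ge h$, the same is true of both sets of neighbors of $p$, and so $u\le2\rho s_i\le2\rho\sigma_i$. Thus

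$$s\le\frac{64u}{\varepsilon}\qquad\text{and}\qquad\sigma_i\ge\frac u{2\rho}.$$

For $q\in T_i$, we therefore have $|P(q-p)|\le2\rho s\le128\rho u/\varepsilon$. For $q\in T_j$ with $j\ne i$, the separation and (2) give

$$|P(q-p)|\ge(\alpha-2\rho)(\sigma_i+\sigma_j)-\frac{4\rho s}{\sqrt\varepsilon}\ge\Big(\frac{512\rho}{\varepsilon^{3/2}}-1-\frac{256\rho}{\varepsilon^{3/2}}\Big)u>\frac{128\rho u}{\varepsilon}.$$

Hence

$$T_i=\{q\in T:\ |P(q-p)|\le128\rho u/\varepsilon\}. \tag{3}$$

In particular, the $h$ nearest neighbors of $p$ lie in $T_i$, and $\sigma(p)=\sigma^*(p)=u$.

So the two scores agree wherever either is at least $\varepsilon s/64$. By (d), the ideal score reaches this threshold on a component with $s_j=s$. The two scores therefore have the same maximizers, and (3) holds at $p=p_0$ with $u=\sigma(p_0)$. ∎

We now complete the proof of the theorem. Since $N\ge32N_0$, (F4) and (1) show that every label occurs at least $7\varepsilon N/8$ times, except with probability $ke^{-\varepsilon^2N/32}\le k\eta$. Condition on such a sequence of labels. The samples are then independent, each with the distribution named by its label.

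We define $k+1$ auxiliary processes, each with $k$ iterations.

- The *ideal run* performs steps 1 and 2, finds the maximizer of $\sigma^*$ on $T$, and deletes the set $T_j$ containing it.
- For each $i$, the *run sparing $i$* does the same, but maximizes over $T\setminus T_i$. It ends after step 2 of iteration $k$, when only component $i$ is left.

Each run discards $kN_0\le\varepsilon N/8$ samples in all. A component that has not been deleted thus retains at least $3\varepsilon N/4\ge\max(h,N_0)$ samples, so the runs are well defined.

These runs and the algorithm use the same samples, tie-breaking rule, and random choices. Specifically, draw independent uniform orderings $\pi_1,\pi_2,\dots$ of the sample indices. In iteration $t$, each process takes $S$ to be its first $N_0$ remaining samples in the order $\pi_t$.

Fix $i$ and $t$. We claim that component $i$ is typical in iteration $t$ of the run sparing $i$, except with probability $4\eta$. The ideal scores on $T\setminus T_i$ depend only on $W$ and $T\setminus T_i$, so this run never reads the coordinates of a sample with label $i$ until that sample enters $S$. Condition on $\pi_1,\dots,\pi_{t-1}$, on all samples with other labels, and on the first $t-1$ sets $S$. This determines which indices remain, and the remaining samples with label $i$, being unread, are still i.i.d. from $F_i$.

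These samples form a fraction at least $3\varepsilon/4$ of what remains. By (F4), $|S_i|\ge\varepsilon N_0/4$ except with probability $e^{-\varepsilon^2N_0/2}\le\eta$. Condition also on an ordering $\pi_t$ for which this holds. Now $S_i$ and $T_i$ are independent samples of fixed sizes, and $W$ is a function of $S_i$. Lemma 3 proves the claim.

Over all pairs $(i,t)$, and including the label counts, the total failure probability is at most $4k^2\eta+k\eta\le\delta$. Suppose that no failure occurs.

As long as the ideal run does not delete component $i$, its maximizer lies outside $T_i$, and the run sparing $i$ makes the same choice. So if $i$ is present in iteration $t$ of the ideal run, the two runs have the same $S$, $T$, and $W$ in that iteration, and $i$ is typical. Lemma 4 therefore applies to every iteration of the ideal run.

By induction on $t$, the algorithm deletes the same sets as the ideal run. Each of them consists of all the undiscarded samples of one component, and after $k$ iterations nothing remains. ∎

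## 5. Concluding remarks

A more obvious way to handle the reuse of samples is a union bound over the $2^k$ possible sets of surviving components. That would replace $L$ by a quantity of order $L+k$ in Lemma 3(b), and the proof of Lemma 4 would no longer work with the prescribed radius. Sparing one component at a time needs only $k^2$ applications of Lemma 3.

We have not tried to optimize the separation, and other algorithms have a better dependence on $\varepsilon$ [1, 5]. We do not know the smallest separation at which this particular algorithm succeeds.
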